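# On the limits of tightening a nonconvex MINLP formulation of the Euclidean Steiner tree problem in n-space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard nonconvex MINLP formulation of the Euclidean Steiner tree problem gives very poor lower bounds. D'Ambrosio, Fampa, Lee and Vigerske proposed strengthening it with geometric cuts, each involving a few Steiner points. We determine how far this approach can go in the worst case, for $p$ terminals in dimension $n\ge3$. Fix $d\ge 3$. If we convexify exactly over every $d$ nodes, and impose *every* inequality on $d$ nodes that is valid for all optimal solutions, the worst-case ratio of bound to optimum is still $2^{-\Theta(p)}$. The same holds for a level-$d$ semidefinite relaxation with every geometric cut on $d$ connected Steiner points. With either relaxation, spatial branch-and-bound that branches on functions of $d$ nodes can need $2^{\Omega(p)}$ subproblems to certify any fixed fraction of the optimum. In contrast, we give new cuts, involving Steiner points that need not be connected, with which the semidefinite relaxation, solved exactly, is always within a constant factor of the optimum. Its level and the factor depend only on $n$.

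## 1 Introduction

The Euclidean Steiner tree problem (ESTP) asks for a shortest tree connecting $p$ distinct points of $\mathbb R^n$, the *terminals*. The tree may have further vertices, the *Steiner points*, and an optimal tree is a *Steiner minimal tree (SMT)*. The problem is NP-hard [8].

We use three standard facts (see [11]). (*i*) An SMT lies in the convex hull of the terminals, its edges meet only at common endpoints, and each Steiner point has three edges, at 120 degrees. (*ii*) By inserting edges of length zero at terminals, we can give any SMT a *full topology*, which has $p-2$ Steiner points and the terminals as leaves. (*iii*) (*Bottleneck property.*) If two terminals are linked by a sequence of terminals with steps of length at most $s$, then no edge on the path between them in an SMT is longer than $s$.

For $n\ge3$, the successful exact methods enumerate topologies [16,5]. Maculan, Michelon and Xavier [13] gave a nonconvex mixed-integer nonlinear programming (MINLP) formulation, known as MMX, and variants are studied in [7,6,14]. D'Ambrosio, Fampa, Lee and Vigerske [4] applied spatial branch-and-bound (sbb) to MMX and found its bounds extremely weak, although its combinatorial constraints define an integral polytope. They began to strengthen it with geometric cuts, aiming eventually at large instances. For a related bottleneck problem, [1] gives conditions under which a continuous relaxation has value zero. We know of no earlier worst-case analysis of MMX with cuts or lifting.

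In what follows, we analyze all cuts that involve boundedly many nodes. Table 1 summarizes the outcome. A constant factor is attainable, but it requires both semidefinite constraints and cuts of a kind not considered in [4].

| | cuts on connected Steiner points | all cuts on $d$ nodes |
|---|---|---|
| convexification over $d$ nodes | $2^{-\Theta(p)}$ | $2^{-\Theta(p)}$ |
| with semidefinite constraints | $2^{-\Theta(p)}$ | $\Theta(1)$ |

Table 1: Worst-case ratio of bound to optimum, for fixed $n\ge3$ and fixed $d$ large enough in terms of $n$

## 2 The formulation and its local relaxations

Let $P:=\{1,\dots,p\}$ index the terminals $a^i$, and let $S:=\{p+1,\dots,2p-2\}$ index the Steiner points $x^j$. The formulation of [13] is

$$\text{(MMX)}\quad\min\ \sum_{i\in P,\,j\in S}\|a^i-x^j\|\,y_{ij}+\sum_{k,j\in S,\,k<j}\|x^k-x^j\|\,y_{kj},\tag{1}$$

$$\sum_{j\in S}y_{ij}=1,\quad i\in P,\tag{2}$$

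$$\sum_{i\in P}y_{ij}+\sum_{k\in S,\,k<j}y_{kj}+\sum_{k\in S,\,k>j}y_{jk}=3,\quad j\in S,\tag{3}$$

$$\sum_{k\in S,\,k<j}y_{kj}=1,\quad j\in S-\{p+1\},\tag{4}$$

with $y$ binary and $x^j\in\mathbb R^n$. Let $F$ be its set of feasible solutions and OPT its value. Let MST be the length of a minimum spanning tree on the terminals.

We root each solution at $p+1$. A node $v\in P\cup S$ has a position $z^v$. Unless it is the root, it also has a parent $v'\in S$ and an edge length $\ell_v:=\|z^v-z^{v'}\|$. By (4), $v'<v$ when $v\in S$. The objective is $\ell:=\sum_v\ell_v$.

### 2.1 Relaxations

The *view* of a node is its position and its list of neighbors. A function on $F$ is *$d$-local* if its value can be found by reading at most $d$ views, where each node may be chosen in light of the views already read. For example, $\ell_v$ is 2-local. No smoothness or computability is required.

A *pseudo-solution* is a finitely supported signed measure $\mu$ on $F$ of total mass 1. We write $\mu[f]$ for the integral of $f$. For $\Omega\subseteq F$, define

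$$\mathrm{LP}_d(\Omega):=\inf\{\mu[\ell]:\ \mu[g]\ge0\ \text{ for all } g\},$$

$$\mathrm{SDP}_d(\Omega):=\inf\{\mu[\ell]:\ \mu[gq^2]\ge0\ \text{ for all } g,q\}.$$

Here $g$ ranges over the $d$-local functions that are nonnegative on $\Omega$, and $q$ ranges over finite sums of $d$-local functions. Both bounds can only increase when $\Omega$ shrinks.

These bounds dominate the usual ones. Given a feasible $\mu$, assign to each lifted variable $f$ the value $\mu[f]$. Every linear identity valid on $F$ then holds. On any $d$ nodes, $\mu$ induces a true probability distribution over views occurring in $\Omega$, so every valid convex constraint on those nodes holds too.

Thus, for suitable $d$, $\mathrm{LP}_d$ covers McCormick, secant, perspective and big-M relaxations, and any fixed level of reformulation-linearization [15]. Likewise, $\mathrm{SDP}_d$ covers any fixed level of the Lasserre hierarchy [12]. Smoothly underestimating the norms in (1), as in [4], can only lower these bounds.

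### 2.2 Cuts

The set $\Omega$ specifies the cuts. Let $\Omega^*$ be the set of optimal solutions. Choosing $\Omega=\Omega^*$ imposes every valid $d$-local cut, including cuts that could be found only by solving the instance.

Let $\Omega_d\supseteq\Omega^*$ consist of the solutions with the following property. For every connected set of at most $d$ Steiner points, the subtree formed by their incident edges also occurs in some optimal solution, with the same positions and terminals, up to renumbering Steiner points.

The cuts (10), (11), (13)–(17), (19) and Thm. 14 of [4] are 3-local and hold on $\Omega_3$. (Equation (12) of [4] forces two edges to have equal length, and is not valid in general.)

### 2.3 Branching

An *sbb tree* is a finite rooted tree of subproblems. Each branching picks a $d$-local function, covers its range by finitely many sets, and creates one child for each set. For $d\ge2$, this includes branching on a binary variable, a coordinate or an edge length.

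Let $B\subseteq F$ be the set of solutions satisfying the branching conditions of a leaf. We bound the leaf by $\mathrm{LP}_d(\Omega^*\cap B)$ in a tree of *type 1*, and by $\mathrm{SDP}_d(\Omega_d\cap B)$ in a tree of *type 2*. This accounts for bound tightening and for local cuts generated at subproblems. The tree *certifies* the least of its leaf bounds.

## 3 Limits of tightening

**Thm. 1.** *There is an absolute constant $C$ with the following property. For all $n\ge3$ and all positive integers $d,W,K$, there is an instance in $\mathbb R^n$ with $p\le Cd^6WK$ terminals on which every sbb tree of type 1 or 2 with $N$ leaves certifies at most*

$$Cd^3\Big(2^{-W}+\frac{\log_2N}{K}\Big)\,\mathrm{OPT}.$$

The case $N=1$ concerns the root bound. There, the exponential decay is best possible.

**Prop. 2.** *Every instance satisfies $\mathrm{LP}_3(F)\ge \mathrm{OPT}/(p2^p)$.*

Taking $K=1$ in Thm. 1, or else taking $W$ constant, gives the following.

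**Cor. 3.** *Consider instances in $\mathbb R^n$, $n\ge3$, with at most $p$ terminals.*

1. *For fixed $d\ge3$, the infima of $\mathrm{LP}_d(\Omega^*)/\mathrm{OPT}$ and $\mathrm{SDP}_d(\Omega_d)/\mathrm{OPT}$ are both $2^{-\Theta(p)}$.*
2. *For $d\le p^{1/7}$, both infima are at most $2^{-\Omega(p^{1/7})}$.*
3. *For fixed $d$ and $\varepsilon>0$, some instances require $2^{\Omega(p)}$ leaves in every sbb tree of type 1 or 2 that certifies $\varepsilon\,\mathrm{OPT}$.*

The cause is (4). It guarantees connectivity by induction along the numbering, and a relaxation can lose a constant factor again and again in that induction. We first isolate this effect, then construct the terminals, and finally express the construction in the variables of MMX.

### 3.1 Hiding an edge

Set $D:=4d$, $m:=84D^2$, $L:=2D$, $H:=LW$ and $[m]:=\{1,\dots,m\}$. A *state* specifies, for each *level* $t=1,\dots,H$, a set $A_t\subseteq[m]$ and a *leader* $l_t\in A_t$. Put $A_0:=\{1\}$ and $l_{H+1}:=1$. For $0\le t\le H$, define *pointers*

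$$\pi_{t,i}:=\begin{cases}l_{t+1},&\text{if } i\in A_t;\\0,&\text{otherwise.}\end{cases}$$

Each element of $A_H$ will cost one very long edge. We always have $|A_H|\ge1$, and we call the state *tight* if equality holds. A *literal* at level $t$ is an indicator $[\pi_{t,i}=j]$ with $j\ge1$. A function that can be evaluated by reading $h$ pointers is a polynomial of degree at most $h$ in the literals.

**Lem. 4.** *There are signed measures $\nu$ and $\nu'$ of mass 1 on the states such that:*

1. *$\nu[q^2]\ge0$ for every polynomial $q$ of degree at most $D$ in the literals;*
2. *if $\alpha$ is the indicator of an assignment to at most $D$ pointers, then $\nu'[\alpha]\ge0$, with equality unless some tight state satisfies the assignment;*
3. *$\nu[|A_H|]$ and $\nu'[|A_H|]$ are at most $m2^{-W}$.*

This pointer structure is the sink-of-DAG principle of proof complexity. Göös et al. [10] showed that its low-degree Sherali–Adams proofs need exponentially large coefficients. They divide the levels into blocks and apply polynomial approximation in each, and we borrow that plan. Interpolation at perfect squares comes from [17,2]. We also need positivity on squares, so we prove the lemma in full, but we use it only as a tool and claim no priority for it.

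### 3.2 Placing the terminals

To satisfy every valid cut, we need an instance with many SMTs. We use a regularity theorem of Cherkashin, Prozorov and Teplitskaya [3, Cor. 2]:

(R) *Let $n\ge3$ and $b:=(288n)^{n-1}$. If an open ball contains no terminal, then the concentric open ball of half the radius meets at most $b$ edges of an SMT.*

**Lem. 5.** *Let $\beta:=2b+4$. Suppose that a subtree of an SMT has no edge longer than $s$, and that it contains a terminal or has more than $b$ edges. Then each of its points is within $\beta s$ of a terminal.*

We work in $\mathbb R^3$, which suffices by (*i*), and use the net (10,3)-b of crystallography [18]. Let $o_u:=\lfloor u/2\rfloor \bmod 2$. *Chain $i$ of layer $u$* is the zigzag path whose $k$th vertex is

$$\Big(\sqrt3\,k,\ \ \sqrt3\,(2i+o_u),\ \ 3u+\big((k-o_{u-1})\bmod 2\big)\Big),$$

with the first two coordinates exchanged when $u$ is odd. A vertical edge joins vertex $2j+o_{u+1}$ of this chain to vertex $2i+o_u$ of chain $j$ of layer $u+1$. So each chain is joined once to each chain of the next layer. All edges have length 2 and meet in threes at 120 degrees. Edges with no common vertex are at least 2 apart.

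For $0\le c\le K$ and $0\le t\le H$, write $(c,t,i)$ for chain $i$ of layer $c(H+1)+H-t$, restricted to $2\le k\le4m+1$. We keep $i\in[2m]$ when $t\ge1$, and only $i=1$ when $t=0$. The chains with a given $c$ form *group* $c$.

Set $w:=3\beta$ and $R:=10\beta w+d$, and scale the edges to length $2R+w$. At each kept vertex, place a *tripod*: three arms of length $R$ along the three edges of the net. Put terminals on each tripod at unit spacing, including its center and its three *tips*. Two tripods on a common edge are separated by a *gap* of length $w$.

Finally, raise group $c$ by $c(\Lambda-w)$, where $\Lambda$ is large. Consecutive groups are now separated by a horizontal *slab* of height $\Lambda$. Gaps across slabs are *long*, and the others are *short*. The number of terminals is $O(m^2HRK)=O(d^6WK)$.

Let $\Gamma$ be the graph whose vertices are the tripods and whose edges are the gaps. For a spanning tree $\tau$ of $\Gamma$, let $T(\tau)$ be the union of all tripods and the gaps in $\tau$.

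**Lem. 6.** *For sufficiently large $\Lambda$, $T(\tau)$ is an SMT whenever $\tau$ has exactly $K$ long gaps.*

### 3.3 Numbering the Steiner points

A *configuration* $\omega$ assigns a state to each of the groups $1,\dots,K$. It is *tight* if all these states are tight. Group 0 always has the state in which every $A_t=\{1\}$.

Chain $(c,t,i)$ is *active* if $i\in A_t$ in the state of group $c$, and *spare* if $i>m$. The root chain is $(0,H,1)$. Every other active chain has parent $(c,t+1,l_{t+1})$, which we read as $(c-1,0,1)$ when $t=H$. An inactive chain has parent $(c,t-1,1)$. Let $\tau(\omega)$ consist of all gaps within chains and the gap from each chain to its parent.

We list the chains as follows.

- First come the non-spare chains of group 0, with parents before children.
- Then, for $c=1,\dots,K$, come *early places* $(t,i)$ for $t=H,\dots,1$ and $i\in[m]$, the chain $(c,0,1)$, and *late places* $(t,i)$ for $t=1,\dots,H$ and $i\in[m]$. Chain $(c,t,i)$ takes its early place if it is active, and its late place otherwise. The spare chain $(c-1,t,m+i)$ takes the other place.
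- Last come the spare chains of group $K$.

Every chain follows its parent, so $\tau(\omega)$ is a spanning tree. List the terminals $b_1,\dots,b_p$ chain by chain. Within a chain, use a fixed search order starting from the tip that faces the parent chain. In the root chain, start from a fixed downward tip.

Begin with the edge $b_1b_2$. For $k=3,\dots,p$, let $a$ be the parent of $b_k$ in $T(\tau(\omega))$, rooted at $b_1$. Subdivide the edge currently incident to $a$ by Steiner point $p+k-2$, place this point at $a$, and join it to $b_k$. Call the result $\sigma(\omega)$.

**Lem. 7.** *For every configuration $\omega$, $\sigma(\omega)$ belongs to $\Omega_d$ and has the same length as $T(\tau(\omega))$. It is optimal if $\omega$ is tight. The view of any node in $\sigma(\omega)$ can be found by reading at most two pointers.*

## 4 Attaining a constant factor

### 4.1 Counting cuts

The two relaxations of Thm. 1 fail for different reasons. The measure $\nu$ is positive on squares, but it occasionally uses several long edges across one slab. The measure $\nu'$ avoids this locally, but need not be positive on squares. This suggests combining semidefinite constraints with cuts that limit how often a tree enters a region.

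Let $n\ge3$, $k:=9^nb+1$ and $s>0$. We use three notions.

- An *$s$-piece* of a solution is a component left after deleting all edges longer than $s$. It is *heavy* if it contains a terminal or at least $k$ nodes.
- An *$s$-cluster* is a component of the graph that joins terminals at distance at most $s$.
- An *$s$-zone* is a component of the union of the closed balls of radius $6ks$ about the terminals.

Let $\kappa_Z$ be the number of $s$-clusters in the $s$-zone $Z$. Clusters and zones can be read off a minimum spanning tree.

**Thm. 8.** *In every optimal solution, and for every $s>0$, each heavy $s$-piece lies in one $s$-zone, and each $s$-zone $Z$ contains at most $2\kappa_Z$ heavy $s$-pieces.*

**Thm. 9.** *Let $n\ge3$ and $d\ge8k(96k+1)$. Let $\Omega\supseteq\Omega^*$ be the set of solutions satisfying the conclusions of Thm. 8. Then every instance in $\mathbb R^n$ satisfies*

$$\mathrm{SDP}_d(\Omega^*)\ \ge\ \mathrm{SDP}_d(\Omega)\ \ge\ \frac{\mathrm{MST}}{24k}\ \ge\ \frac{\mathrm{OPT}}{24k}.$$

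Together with Prop. 2 and Cor. 3, this establishes Table 1. The constants are very large. The guarantee also depends on solving the relaxation to very high precision.

**Prop. 10.** *On the instance of Thm. 1 with $K=1$, some pseudo-solution has $\mu[\ell]\le Cd^32^{-W}\mathrm{OPT}$ and satisfies $\mu[gq^2]\ge-2^{-W}\sup_{\Omega_d}|gq^2|$ for every constraint of $\mathrm{SDP}_d(\Omega^*)$.*

### 4.2 Descendant variables

There is a simpler remedy if we allow variables that are not local. Let $u_{iv}$ indicate that terminal $i$ is $v$ or a descendant of $v$. For $j\in S$, these variables are determined by $u_{ij}=y_{ij}+\sum_{h\in S,\,h>j}y_{jh}u_{ih}$. They leave the set of topologies unchanged. Yet multiplying by their bounds once allows the standard moat argument (see [9]).

**Prop. 11.** *In any dimension, suppose that a pseudo-solution satisfies $\mu[gu_{iv}]\ge0$ and $\mu[g(1-u_{iv})]\ge0$ for all $i,v$ and all 2-local $g\ge0$. Then $\mu[\ell]\ge\mathrm{MST}/2\ge\mathrm{OPT}/2$.*

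## 5 Conclusions

For $n\ge3$, cuts on boundedly many nodes cannot by themselves repair the worst-case bounds of MMX. Cuts on connected Steiner points cannot do so even with semidefinite lifting of fixed level. Counting cuts with semidefinite lifting can, although we do not propose that relaxation for computation.

The negative results concern MMX and not the ESTP itself: on our instances, a minimum spanning tree is optimal. They leave room for gains on typical instances, such as those reported in [4]. They also do not cover nonlocal variables, nonlocal branching, or global inequalities such as $\ell\ge\mathrm{MST}/2$. Prop. 11 suggests that the modeling of connectivity is the most promising thing to change. We do not know whether Thm. 9 holds with constants independent of $n$.

## References

1. G. P. Braun, M. Fampa, N. Maculan, and R. V. Pinto. Mixed-integer second-order cone formulations for the Euclidean bottleneck Steiner tree problem in $\mathbb R^d$. arXiv:2611.05733, 2026.
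2. M. Bun and J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *Information and Computation*, 243, 2015.
3. D. Cherkashin, P. Prozorov, and Y. Teplitskaya. Universal Ahlfors–David regularity of Steiner trees. arXiv:2602.11294, 2026.
4. C. D'Ambrosio, M. Fampa, J. Lee, and S. Vigerske. On a nonconvex MINLP formulation of the Euclidean Steiner tree problem in $n$-space. In *Experimental Algorithms*, volume 9125 of *LNCS*, pages 122–133, 2015.
5. M. Fampa and K. M. Anstreicher. An improved algorithm for computing Steiner minimal trees in Euclidean $d$-space. *Discrete Optimization*, 5:530–540, 2008.
6. M. Fampa, J. Lee, and W. Melo. A specialized branch-and-bound algorithm for the Euclidean Steiner tree problem in $n$-space. *Comput. Optim. Appl.*, 65, 2016.
7. M. Fampa and N. Maculan. Using a conic formulation for finding Steiner minimal trees. *Numerical Algorithms*, 35:315–330, 2004.
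8. M. Garey, R. Graham, and D. Johnson. The complexity of computing Steiner minimal trees. *SIAM J. Appl. Math.*, 32:835–859, 1977.
9. M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24:296–317, 1995.
10. M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, and R. Tao. Separations in proof complexity and TFNP. arXiv:2205.02168, 2022.
11. F. Hwang, D. Richards, and P. Winter. *The Steiner Tree Problem*. Elsevier, 1992.
12. J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, 11:796–817, 2001.
13. N. Maculan, P. Michelon, and A. Xavier. The Euclidean Steiner tree problem in $\mathbb R^n$: A mathematical programming formulation. *Ann. OR*, 96:209–220, 2000.
14. H. Ouzia and N. Maculan. Mixed integer nonlinear optimization models for the Euclidean Steiner tree problem in $\mathbb R^d$. *J. Global Optim.*, doi:10.1007/s10898-021-01001-6, 2021.
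15. H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3:411–430, 1990.
16. W. D. Smith. How to find Steiner minimal trees in Euclidean $d$-space. *Algorithmica*, 7:137–177, 1992.
17. R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
18. A. F. Wells. *Three-Dimensional Nets and Polyhedra*. Wiley, 1977.

## Appendix: Proofs

<u>Proof of Thm. 1</u> (using Lems. 4, 6 and 7):

*Proof.* Take the instance of §3.2. Let $\theta$ be the number of tripods, let $\Lambda_0:=3R\theta+w(\theta-1)$, and take $\Lambda\ge2^W\Lambda_0$ large enough for Lem. 6. Then $\mathrm{OPT}\ge K\Lambda$. Writing $A^c_H$ for the set $A_H$ of group $c$, we have

$$\ell(\sigma(\omega))=\Lambda_0+(\Lambda-w)\sum_{c=1}^K|A^c_H|.\tag{5}$$

Call a configuration *admissible* if it is tight (type 1), or in all cases (type 2). We walk down the sbb tree, fixing the states of some groups. Let $\mathcal A$ be the set of admissible configurations with the states fixed so far. We maintain that $\mathcal A\ne\emptyset$ and that all of $\sigma(\mathcal A)$ satisfies the branching conditions.

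If one child contains all of $\sigma(\mathcal A)$, we move to it. Otherwise, at least two children meet $\sigma(\mathcal A)$, and we move to one that has at most half of the current leaves. Choose $\omega\in\mathcal A$ with $\sigma(\omega)$ in that child. By Lem. 7, evaluating the branching function at $\sigma(\omega)$ reads pointers of at most $2d$ groups. Fixing their states as in $\omega$ maintains the invariant. We reach a leaf $B$ having fixed $f\le2d\log_2N$ groups.

Take the product of point masses on the fixed groups with copies of $\nu'$ (type 1) or $\nu$ (type 2) on the others. Let $\mu$ be its image under $\sigma$. We check that $\mu$ is feasible at the leaf.

*Type 1.* Let $g$ be $d$-local and nonnegative on $\Omega^*\cap B\supseteq\sigma(\mathcal A)$. Write $g\circ\sigma=\sum_\alpha g_\alpha\alpha$, where each $\alpha$ indicates one outcome of reading at most $2d$ pointers. By Lem. 4(2), applied in each group, $\mu[\alpha]\ge0$. Moreover, $\mu[\alpha]=0$ unless some member of $\mathcal A$ has that outcome, in which case $g_\alpha\ge0$. Hence $\mu[g]\ge0$.

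*Type 2.* Here $\mu$ is supported on $\sigma(\mathcal A)\subseteq\Omega_d\cap B$, where $gq^2=(\sqrt{g_+}\,q)^2$ with $g_+:=\max(g,0)$. The function $(\sqrt{g_+}\,q)\circ\sigma$ has degree at most $4d=D$. On polynomials of degree at most $D$ in each group, the moment matrix of the product measure is a Kronecker product of positive semidefinite matrices, by Lem. 4(1). Hence $\mu[gq^2]\ge0$.

By (5) and Lem. 4(3),

$$\mu[\ell]\le\Lambda_0+\Lambda m(K2^{-W}+f)\le\Big((m+1)2^{-W}+\frac{2dm\log_2N}{K}\Big)\mathrm{OPT}.\qquad\square$$

<u>Proof of Prop. 2</u>:

*Proof.* Let $\mu$ be feasible, and put $\delta_v:=\mu[\|z^v-z^{p+1}\|]$. The triangle inequality and $y\le1$ give $\delta_v\le\mu[\ell_v]+\sum_j\delta_j$, summed over the possible parents $j$ of $v$. Only 3-local inequalities are used. Since $\delta_{p+1}=0$ and $\mu[\ell_v]\le\mu[\ell]$, induction gives $\delta_v\le2^{p-2}\mu[\ell]$. So the terminals have diameter at most $2^{p-1}\mu[\ell]$, and OPT is at most $p$ times the diameter. □

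<u>Proof of Lem. 4</u>:

*Proof.* *Interpolation.* Let $k_0:=1$ and $k_j:=21j^2$ for $j=1,\dots,L$, so that $k_L=m$. Let $c_j$ be the Lagrange coefficients for which $f(0)=\sum_jc_jf(k_j)$ whenever $\deg f\le L$. Then $\sum_jc_j=1$ and $c_0>0$. For $j\ge1$,

$$|c_j|=\frac1{21j^2-1}\prod_{1\le i\le L,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac1{21j^2-1}\cdot\frac{2\,(L!)^2}{(L-j)!\,(L+j)!}\le\frac1{10j^2}.$$

So $\sum_{j\ge1}|c_j|\le\pi^2/60<1/6$.

*The measures.* Divide levels $1,\dots,H$ into $W$ consecutive blocks of $L$ levels. On a block, let $\rho_k$ choose, independently at each level, a uniform $k$-subset $A_t$ and a uniform leader in it. Put $\varphi:=\sum_jc_j\rho_{k_j}$. Let $\rho$ be the probability measure proportional to $\sum_{j\ge1}|c_j|\rho_{k_j}$. Then $\varphi$ has mass 1, and $\varphi+\rho/6$ is a nonnegative measure.

For $0\le r\le W$, let $E_r$ be the product measure with $\rho$ on the first $r$ blocks and $\varphi$ on the rest. Define

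$$\nu:=\sum_{r=0}^W2^{-r}E_r\Big/\sum_{r=0}^W2^{-r}.$$

*Vanishing monomials.* Let $M$ be a product of at most $L$ literals. We claim that

$$E_r[M]=0\ \text{ if, for some } t>rL,\ M\text{ has a literal at level }t\text{ but none at level }t-1.\tag{6}$$

Up to a constant factor, $M=\prod_t[B_t\subseteq A_t]\,h_t(l_t)$, where $\sum_t|B_t|\le L$, and $h_t\equiv1$ if level $t-1$ has no literal. Writing $(k)_j$ for the falling factorial, the factor of level $t$ has $\rho_k$-mean

$$\frac1m\sum_{l\in[m]}h_t(l)\,\frac{(k-1)_{|B_t-\{l\}|}}{(m-1)_{|B_t-\{l\}|}}.$$

This is a polynomial in $k$ of degree at most $|B_t|$. For the level in (6), it equals $(k)_{|B_t|}/(m)_{|B_t|}$, which vanishes at $k=0$. So the mean over the block of that level is a polynomial of degree at most $L$ vanishing at 0. Its integral under $\varphi$ is therefore zero, which proves (6).

Since $L$ literals cannot occupy $L+1$ levels, (6) implies

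$$E_r[M]=0\ \text{ if $M$ has a literal at a level }t\ge(r+1)L.\tag{7}$$

*Part 1.* Let $q_r$ be obtained from $q$ by integrating blocks $r+1,\dots,W$ against $\varphi$, and let $e_r:=E_r[q_r^2]$. Since $q_r$ depends only on the first $r$ blocks, $e_r\ge0$. Also, $q_W=q$.

Fix $r<W$, and put $t:=(r+1)L$. We claim that $q-q_{r+1}$ is a combination of monomials of degree at most $D$, each with a literal at some level at least $t$. It suffices to check this when $q$ is a monomial.

- If all its literals are at levels below $t$, it depends only on the first $r+1$ blocks, and $q_{r+1}=q$.
- If it has a literal at a level above $t$ but none at level $t$, the argument for (6) gives $q_{r+1}=0$.
- If it has a literal at level $t$, then $q_{r+1}$ is a constant times $[B_t\subseteq A_t]$ times its literals at levels below $t$. Substituting $[i\in A_t]=\sum_{j\ge1}[\pi_{t,i}=j]$ gives the required form.

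The same cases show that $\deg q_{r+1}\le D$. Applying (7) to $(q-q_{r+1})(q+q_{r+1})$ gives $E_r[q^2]=E_r[q_{r+1}^2]$. Now $q_r$ is the $\varphi$-mean of $q_{r+1}$ over block $r+1$, and $\varphi\ge-\rho/6$. Therefore

$$E_r[q^2]=e_r+E_r[(q_{r+1}-q_r)^2]\ \ge\ e_r-\tfrac16E_{r+1}[(q_{r+1}-q_r)^2]\ \ge\ \tfrac23e_r-\tfrac13e_{r+1}.$$

The weighted sum telescopes:

$$\sum_{r=0}^W2^{-r}E_r[q^2]\ \ge\ \tfrac23e_0+\tfrac132^{-W}e_W\ \ge\ 0.$$

*Part 2.* Obtain $\nu'$ from $\nu$ by replacing the probability measure $E_W$ with its image under the map $A_H\mapsto\{l_H\}$, which makes every state tight.

Suppose that $\alpha$ prescribes a nonzero pointer at level $H$. Then $E_r[\alpha]=0$ for $r<W$, by (7). Only the new term contributes, and the claim follows.

Otherwise, the map takes states satisfying $\alpha$ to tight states satisfying $\alpha$. So $\nu'[\alpha]\ge\nu[\alpha]=\nu[\alpha^2]\ge0$, and $\alpha\equiv0$ unless some tight state satisfies it.

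*Part 3.* The function $|A_H|$ is a sum of literals at level $H$. By (7), only the last term of $\nu$ or $\nu'$ contributes, and its weight is at most $2^{-W}$. □

<u>Proof of Lem. 5</u>:

*Proof.* Suppose that a point $q$ of the subtree is farther than $\beta s$ from all terminals. In either case, the subtree then has more than $b$ edges. The first $b+1$ edges of a search from $q$ meet the open ball of radius $(b+2)s$ about $q$. This contradicts (R). □

<u>Proof of Lem. 6</u>:

*Proof.* Let $\theta$ be the number of tripods. The trees in question have length $K\Lambda+\Lambda_1$, where $\Lambda_1:=3R\theta+w(\theta-1-K)$ does not depend on $\Lambda$. We show that an SMT $T$ is at least this long. The geometry of the net gives:

(∗) Two points on different tripods, at distance less than $R$, lie on two arms that face each other across a short gap.

*Between groups.* Let $T^c$ be the minimal subtree of $T$ spanning the terminals of group $c$. By the bottleneck property, its edges have length at most $w$. By Lem. 5 and connectedness, it lies within $\beta w$ of group $c$.

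If $\Lambda>3\Lambda_1$, the middle third of each slab contains a horizontal plane that meets $T$ only once, in the interior of an edge. Otherwise, $T$ would be longer than $K\Lambda+\Lambda_1$. Cutting at these points leaves $K+1$ subtrees, each consisting of one $T^c$ and paths to at most two cut points.

A Steiner point outside $T^c$ in such a subtree would be joined by segments to both cut points and to a point of $T^c$. The horizontal extent of $T$ is bounded independently of $\Lambda$, so for large $\Lambda$ these three points form an angle exceeding 120 degrees. This is impossible.

Hence $T$ consists of the $T^c$ and one *slab edge* across each slab. A slab edge has length at most $\Lambda$, by the bottleneck property. So the height of each of its ends is within $\beta w$ of the slab boundary.

*Within a group.* Let $T_v$ be the minimal subtree spanning the terminals of tripod $v$. Its edges have length at most 1. As $w>2\beta$, Lem. 5 shows that it lies within $\beta$ of the tripod, and that the $T_v$ are disjoint.

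The remaining edges of $T^c$ form *connectors*: trees whose leaves lie on distinct $T_v$ and whose other vertices are Steiner points outside all $T_v$. These vertices have degree 3 in the connector, except for at most two ends of slab edges.

A tree with internal degrees 3 and at least three leaves has three leaves pairwise within four edges (look at the end of a longest path). So a connector with at least three leaves would give points on three tripods pairwise within $6w+2\beta<R$. This contradicts (∗).

Thus each connector is a path of length at most $3w$. By (∗), it joins the subtrees of two facing tripods and stays within $7w$ of their gap. Short gaps are at least $R$ from the slabs, and so are all arms other than those pointing at a slab. Hence each end of a slab edge lies on a $T_v$ whose tripod has an arm pointing at that slab. There are $\theta-1-K$ connectors.

*The length.* Cut each connector at the plane bisecting its gap, and each slab edge at mid-height. Add the parts to the adjacent $T_v$, obtaining trees $T_v^+$. Each arm receives at most one part.

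Let tripod $v$ have center $o$ and unit directions $u_1,u_2,u_3$, whose sum is zero. Let $q_j$ be the cut point of the part received by arm $j$, or the tip if there is none. The paths in $T_v^+$ among $q_1,q_2,q_3$ meet at a point $q$, so the length of $T_v^+$ is at least

$$\sum_j\|q_j-q\|\ \ge\ \sum_j\langle q_j-q,u_j\rangle\ =\ \sum_j\langle q_j-o,u_j\rangle.$$

Each term on the right is $R$, $R+w/2$ or $R+\Lambda/2$, according as the arm receives nothing, part of a connector or part of a slab edge. Summing over $v$ gives $K\Lambda+\Lambda_1$. □

<u>Proof of Lem. 7</u>:

*Proof.* *Feasibility.* Only edges incident to terminals are ever subdivided. So each Steiner point after the first has exactly one smaller Steiner neighbor, and $\sigma(\omega)\in F$. Its edges of positive length are those of $T(\tau(\omega))$. If $\omega$ is tight, Lem. 6 gives optimality.

*Membership in $\Omega_d$.* A connected set of at most $d$ Steiner points has at most $2d+1<2R$ incident edges. So its subtree touches the tips of at most one gap. Some spanning tree $\tau'$ with exactly $K$ long gaps agrees with $\tau(\omega)$ on that gap. Indeed, any one gap can be included. An unused gap joins two different chains and can be avoided, because consecutive layers are completely joined and $H\ge2$.

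Each terminal position touched by the subtree has the same incident edges in $T(\tau')$ as in $T(\tau(\omega))$. Insert edges of length zero at these terminals as in $\sigma(\omega)$, and arbitrarily at the others, to give $T(\tau')$ a full topology. Numbering its Steiner points in a search order gives an optimal solution containing the subtree.

*Views.* All chains have equally many terminals. One pointer determines which chain occupies a given place, together with its parent and internal order. Likewise, one pointer determines the place, parent and internal order of a given chain.

The view of Steiner point $p+k-2$ is determined by $b_k$, its parent $a$, and the ranks in the list of $a$ and of the children of $a$ and $b_k$. These terminals all lie in the chain of $b_k$, except possibly one across a gap when $b_k$ is a tip. So two pointers suffice. The view of a terminal is determined by its rank and those of its children, so two pointers suffice again. □

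<u>Proof of Thm. 8</u>:

*Proof.* Contracting the edges of length zero in an optimal solution gives an SMT, and such edges occur only at terminals. By Lem. 5, a heavy piece lies within $\beta s$ of the terminals. Since $\beta\le3k$, it lies in one zone $Z$, together with everything within $3ks$ of it.

By the bottleneck property, each $s$-cluster lies in one piece. So at most $\kappa_Z$ pieces in $Z$ contain terminals.

Consider a heavy piece in $Z$ with no terminal. Choose a connected set $Y$ of $k$ of its nodes and a node $q\in Y$, and put $r:=ks$. Then $Y$ lies within $r$ of $q$, and $k+2=9^nb+3$ branches hang from it. Call a branch *remote* if all its terminals are at least $3r$ from $q$.

The subtree formed by $Y$ and the remote branches is an SMT for the nodes of $Y$ and the terminals of those branches. None of these points is at distance strictly between $r$ and $3r$ from $q$. Every remote branch crosses the sphere of radius $2r$ about $q$. By a volume argument, this sphere is covered by $9^n$ open balls of radius $r/2$ centered on it. By (R), at most $9^nb$ branches are remote.

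So three branches contain terminals of $Z$. Each of them contains a whole $s$-cluster, because a piece containing a terminal is disjoint from $Y$. Choose one terminal from each $s$-cluster of $Z$, and let $T'$ be the minimal subtree spanning them. Then $Y$ contains a vertex of degree 3 in $T'$. There are fewer than $\kappa_Z$ such vertices, and distinct pieces give disjoint sets $Y$. □

<u>Proof of Thm. 9</u>:

*Proof.* Let $\mu$ be feasible for $\mathrm{SDP}_d(\Omega)$, and fix $s$. Call an $s$-zone $Z$ *good* if $\kappa_Z\le24k$, and put $M:=48k$.

For a good $Z$, let $I_v$ indicate that $z^v\in Z$ and that the piece of $v$ is heavy. Exploring at most $k$ nodes of the piece shows that $I_v$ is $4k$-local. Put $J_v:=I_v(1-I_{v'})$, with $J_{p+1}:=I_{p+1}$, and $X:=\sum_vJ_v$. Each $J_v$ is $8k$-local. On $\Omega$, $J_v=1$ only if $v$ is the top node of a heavy piece in $Z$, so $X\le M$. We show that $\mu[X]\ge1$.

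First, for $M<j\le2M+1$, the function $\binom Xj$ is a sum of products of $j$ distinct $J_v$. These are $d$-local and vanish on $\Omega$, so $\mu[\binom Xj]=0$. Consequently,

$$\mu[f(X)]=0\ \text{ for every polynomial $f$ of degree at most $2M+1$ vanishing on }\{0,\dots,M\}.\tag{8}$$

Second, we have $I_v\le J_v+I_{v'}\le J_v+\sum_jI_j$ on $F$, where $j$ ranges over the possible parents of $v$. Both slacks are sums of nonnegative $8k$-local functions. A terminal $i\in Z$ has $I_i=1$. So, by induction along the numbering, $2^pX-1$ is also a sum of such functions.

Choose polynomials $Q_0,Q_1$ of degree at most $M$ with $Q_0(0)=1$ and $Q_1(0)=0$, and with $Q_0(j)=0$ and $Q_1(j)=\sqrt{j-1}$ for $1\le j\le M$. The semidefinite constraints and (8) give

$$0\le\mu[(2^pX-1)\,Q_0(X)^2]=-\mu[Q_0(X)^2].$$

Using (8) again,

$$\mu[X]-1=\mu[Q_1(X)^2]-\mu[Q_0(X)^2]\ge0.$$

Now sum over the good zones. For a non-root node $v$, the sum of its indicators $J_v$ is at most $[\ell_v>s]$ on $\Omega$. For the root, it is at most 1. These inequalities are $8k$-local.

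Let $\kappa(s)$ be the number of $s$-clusters. There are $\kappa(12ks)$ zones, and at most $(\kappa(s)-1)/(24k)$ of them are not good. Hence

$$\mu\big[\#\{v:\ell_v>s\}\big]\ \ge\ \kappa(12ks)-1-\frac{\kappa(s)-1}{24k}.$$

Integrating over $s>0$, and using $\int_0^\infty(\kappa(s)-1)\,ds=\mathrm{MST}$, gives $\mu[\ell]\ge\mathrm{MST}/(24k)$. □

<u>Proof of Prop. 10</u>:

*Proof.* Let $\mu$ be the image of $\nu$ under $\sigma$, and write $g=g_+-g_-$. The proof of Thm. 1 gives the bound on $\mu[\ell]$ and shows that $\mu[g_+q^2]\ge0$. An outcome with $g<0$ is satisfied by no tight state, so it prescribes a nonzero pointer at level $H$. Since $g_-q^2$ has degree at most $6d\le L$, (7) shows that only $E_W$ contributes to $\mu[g_-q^2]$. Its weight is at most $2^{-W}$. □

<u>Proof of Prop. 11</u>:

*Proof.* Let $Z$ be a component of the union of the closed balls of radius $r$ about the terminals, and let $i$ be a terminal in $Z$. On $F$,

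$$\sum_{v\ne p+1}u_{iv}\big([z^v\in Z]-[z^{v'}\in Z]\big)=1-[z^{p+1}\in Z].$$

The hypotheses then give $\sum_{v\ne p+1}\mu[z^v\in Z,\ z^{v'}\notin Z]\ge1-\mu[z^{p+1}\in Z]$. Summed over $Z$, the right side is at least $\kappa(2r)-1$, with $\kappa$ as in the proof of Thm. 9.

For each $v$, the radii $r$ at which $z^v$ lies in a component that misses $z^{v'}$ are contained in $[\delta,\delta+\ell_v]$, where $\delta$ is the distance from $z^v$ to the nearest terminal. So their measure is at most $\ell_v$, which is a 2-local inequality. Integrating over $r$ gives $\mu[\ell]\ge\mathrm{MST}/2$. □
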